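# Density Evaluation for Rotation-Invariant Algebraic Kernels: A Trichotomy in High Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The kernel density of a dataset $P$ at a point $x$ is the average of $k(x,y)$ over $y\in P$. Backurs, Charikar, Indyk and Siminelakis showed that it can be approximated quickly in any dimension when $k$ varies polynomially with the Euclidean distance, and they asked which kernels admit fast evaluation.**

We classify the polynomially decaying kernels built from rotation-invariant polynomials. A point is a tuple of constantly many vectors in $\mathbb R^d$, $p(x,y)$ is a fixed polynomial in their inner products, and $k$ is within a constant factor of $(1+|p|/\sigma)^{-t}$ for a fixed $t>0$. The norms and $1/\sigma$ are polynomially bounded in $n=|P|$, and we work on a real RAM. Every $p$ falls into one of three classes.

- In the first, $(1\pm\epsilon)$-approximation takes $O(dn^{\kappa}/\epsilon^2)$ time per query, for every fixed $\kappa>0$, after near-linear preprocessing.
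- In the second, the query time is polynomially sublinear in $n$ and linear in $d$, but Hopcroft's point–line incidence problem reduces to evaluation.
- In the third, Orthogonal Vectors reduces to evaluation, so the trivial algorithm is essentially optimal under the Orthogonal Vectors hypothesis.

Two conditions on $p$ determine the class: a triangle inequality relative to subspaces, and the absence of one kind of limit.

***Keywords*—Heavy-tailed kernels, Hashing, Dimensionality Reduction, Fine-Grained Complexity, Semialgebraic Geometry.**

## I. Introduction

Many computations in statistics and physics come down to summing a kernel over a large set. For a kernel $k$ and a dataset $P$ of size $n$, the *kernel density function* is

$$\mathrm{KDF}_P(x):=\frac1n\sum_{y\in P}k(x,y).\tag{1}$$

In the *data structure* problem we preprocess $P$ and then approximate (1) at queries $x$, with relative error $\epsilon$. In the *batch* problem we receive $n$ queries at once and want to beat $n^2$ kernel evaluations.

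The Fast Multipole Method [1] solves such problems at a cost exponential in the dimension. Backurs, Charikar, Indyk and Siminelakis [2] obtained a query time linear in the dimension and logarithmic in $n$ for kernels that change at most polynomially with the Euclidean distance. Their motivating question was which kernels can be evaluated efficiently, and their answer points to polynomial decay.

That answer measures decay against a metric, and many kernels are not of this form. Attach to each data point $c$ a matrix $B$ with a few columns. The kernel may decay with the Mahalanobis form whose *covariance* is $I+BB^\top$, or with the one whose *precision* is $I+BB^\top$. Other kernels, such as $|1-\langle z,z'\rangle|^{-t}$ on the complex unit ball, do not survive the random projection used in [2]. All three decay polynomially, yet they land in three different classes below. We show that, for rotation-invariant polynomials, there are no further classes.

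### A. Our results

Fix an integer $r$. A *point* is a matrix in $\mathbb R^{d\times r}$, that is, a tuple of $r$ vectors. The dimension $d$ is part of the input. Fix a polynomial $f$ and set

$$p(x,y):=f(x^\top x,\;x^\top y,\;y^\top y).$$

We allow fixed semialgebraic constraints $x^\top x\in\mathcal X$ on queries and $y^\top y\in\mathcal Y$ on data, such as unit length. All points below satisfy them. Scalar attributes can be encoded as inner products of additional columns.

Fix $t>0$. We consider kernels that can be computed in $O(d)$ time and satisfy

$$k(x,y)=\Theta\big((1+|p(x,y)|/\sigma)^{-t}\big).\tag{2}$$

The bandwidth $\sigma$ is part of the input. Throughout, $1/\sigma$ and the norms of all points are at most $\Phi=n^{O(1)}$. The choice $p=\|x-y\|^2$ gives the Cauchy, rational quadratic and t-Student kernels.

For a subspace $W\subseteq\mathbb R^d$ with orthogonal projection $\Pi_W$, let

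$$p_W(x,y):=f(x^\top x,\;x^\top\Pi_Wy,\;y^\top y).$$

This is the value of $p$ after the part of $y$ outside $W$ has been rotated into fresh dimensions.

**Definition 1 (Smooth polynomial).** *We call $p$ smooth if there is a constant $L$ such that $|p(x,y)|\le L|p_W(x,y)|$ for all $d$, $x$, $y$ and $W$.*

For $p=\|x-y\|^2$ this holds with $L=2$, by the triangle inequality.

**Definition 2 (Degenerate polynomial).** *We call $p$ degenerate if, for some fixed dimension and some integer $m\ge1$, there are points $x_\tau(a,b)$, $y_\tau(u,v)$ and scalars $\lambda_\tau$ with*

$$\big|\lambda_\tau\,p(x_\tau(a,b),y_\tau(u,v))-(v-au-b)^m\big|\le\tau$$

*for all $\tau\in(0,1)$ and $a,b,u,v\in[-1,1]$. They must be semialgebraic in all their arguments and bounded for each $\tau$.*

The substitution $(a,b,u,v)\mapsto(u,-v,a,-b)$ preserves $v-au-b$, so it does not matter which side holds the lines.

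**Theorem 3 (Trichotomy).** *Fix $p$, $t$ and $\kappa>0$. Let $k$ satisfy (2) with $\Phi=n^{O(1)}$. The following hold on the real RAM of Section II.*

- ***Class I:** $p$ is smooth and not degenerate. There is a data structure with preprocessing time $O(dn\log^2n)$ and query time $O(dn^{\kappa}/\epsilon^2)$.*
- ***Class II:** $p$ is smooth and degenerate. For some $\gamma>0$ there is a data structure with preprocessing time $O(dn^{1+\kappa})$ and expected query time $O(dn^{1-\gamma}+dn^\kappa/\epsilon^2)$. Hopcroft's problem reduces to the batch problem with $d=O(1)$.*
- ***Class III:** $p$ is not smooth. Orthogonal Vectors in dimension $\lceil\log^2n\rceil$ reduces to the batch problem with $d=O(\log^2n)$.*

*The data structures return a $(1\pm\epsilon)$-approximation with probability at least $0.9$ for each fixed query. The reductions take $n\,\mathrm{polylog}\,n$ time and choose $\sigma$ and the exponent of $\Phi$. They need only an $n^C$-approximation, for any fixed $C$.*

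Hopcroft's problem asks whether one of $n$ points in the plane lies on one of $n$ lines. We take the inputs to be polynomially bounded integers. It can be solved in $O(n^{4/3})$ time [3], and we know of no algorithm with a smaller exponent. See [4] for a lower bound in a restricted model.

Orthogonal Vectors (OV) asks whether two sets of $n$ Boolean vectors contain an orthogonal pair. The OV hypothesis says that this takes $n^{2-o(1)}$ time. On the word RAM it follows from the Strong Exponential Time Hypothesis [5].

**Table I.** Examples, verified in Section III-C. The matrix $B$ has a constant number of columns.

| $p$ | Domain | Class |
|---|---|---|
| $\Vert x-y\Vert^2$ | $\mathbb R^d$ | I |
| $\vert1-\langle z,z'\rangle\vert^2$ | unit ball of $\mathbb C^d$ | I |
| $\Vert xx^\top-yy^\top\Vert^2$ | orthonormal $r$-tuples | I |
| $(x-c)^\top(I+BB^\top)^{-1}(x-c)$ | data $(c,B)$ | II |
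| $(x-c)^\top(I+BB^\top)(x-c)$ | data $(c,B)$ | III |

*Scope:* The Class I bound is $n^\kappa$ rather than polylogarithmic, so [2] remains faster for the Euclidean distance. Its constants come from a compactness argument and are not explicit. We do not determine the exponents within Class II. The separations between the classes are conditional on the hardness of the two problems above.

### B. Previous Work

*Density evaluation:* Hashing-based estimators [6], [7] handle quickly decaying kernels, at a cost polynomial in the inverse density. The results of [2] extend to metrics that come with an embedding or a near neighbor structure. Charikar, Kapralov and Waingarten [8] reduced the dependence on $\epsilon$ to $1/\epsilon$ for smooth positive definite radial kernels. Lower bounds from OV appear in [9]. The closest classification results are those of Alman, Chu, Schild and Song [10], who separate easy from hard functions of $\|x-y\|$ for several linear algebra problems. Here the decay is fixed and the geometry varies. Distances to flats have been studied individually [11], [12].

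*Incidence structure:* The alternative between being governed by common labels and containing a point–line geometry is a theme of model theory [13], [14]. Basit, Chernikov, Starchenko, Tao and Tran [15] show that multiplication can be defined from a semialgebraic relation that violates a linear Zarankiewicz bound. We need an approximate form of this alternative, uniform over scales and dimensions. Our proof borrows nilpotent approximation from Rothschild and Stein [16], random sampling from Clarkson and Shor [17], and barycentric spanners from Awerbuch and Kleinberg [18].

### C. Our Techniques

As in [2], a crude approximation of the kernel is used only for sampling. Its error therefore costs time and not accuracy.

*Proxy subspaces:* When $W$ has constant dimension, $p_W$ defines a problem in constant dimension. Smoothness bounds $|p|$ by $|p_W|$. We prove the reverse bound whenever $W$ approximates the span of $x$ as well as the span of $y$ does. A few points from a random sample provide such a $W$ for most $y$. This gives the sublinear algorithm.

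*Covering:* Suppose that $|p|\le\mu$ on a block of pairs, while some pair has $|p|\le\delta\mu$. If $p$ is not degenerate, each member of the pair can independently write down a constant-size list of labels, and two of these labels nearly agree. Agreement certifies $|p|\le\delta^{\Omega(1)}\mu$. The only high-dimensional part of a label is a subspace spanned by the point's own directions, and a random projection can hash it.

*Forgetting:* Each covering step enlarges $W$, and the exponent of progress could shrink as $W$ grows. Before every step we therefore replace $W$ by the span of at most $r$ data points. The exponent stays fixed, and a constant number of steps suffices.

### D. Outline of the paper

Section II collects tools. Section III proves the lower bounds, Section IV the Class II algorithm, and Section V the Class I algorithm. The covering lemma behind the latter is proved in Section VI.

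## II. Preliminaries

*Conventions:* Hidden constants may depend on all fixed parameters, but not on $d$, $n$ or $\epsilon$. We assume that $n$ is large, and pad points with zero rows when needed. The norm $\|\cdot\|$ is Euclidean or Frobenius, and projections are orthogonal. We put $e:=2\max(1,\deg f)$.

A *frame* is a matrix with $r$ orthonormal columns. A *contraction* is an $r\times r$ matrix of operator norm at most $1$. Contractions are exactly the products $R^\top R'$ of two frames, and frames in dimension $2r$ suffice.

*Model:* Our real RAM extracts roots of polynomials of constant degree, rounds to integers of $O(\log n)$ bits, and draws uniform and Gaussian variables. Hence it evaluates any fixed semialgebraic map in constant time.

### A. Semialgebraic tools

We use the following standard facts [19].

- First-order formulas define semialgebraic sets, and their truth does not change between a real closed field and a real closed extension (*transfer*).
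- Witnesses to a semialgebraic condition can be chosen semialgebraically.
- A positive semialgebraic function of $\tau$ lies between $\tau^{O(1)}$ and $\tau^{-O(1)}$ as $\tau\to0$.
- A semialgebraic map is continuous outside a set of lower dimension.
- In a real closed extension of a real closed field $\mathsf F$, the values at $z$ of the $\mathsf F$-semialgebraic functions are exactly the elements algebraic over $\mathsf F(z)$.

**Proposition 4 ([20]).** *For semialgebraic ranges of constant complexity in constant dimension, there is $\gamma_0>0$ with the following property. After $O(n\log n)$ preprocessing of $n$ points, those in a query range can be returned in $O(n^{1-\gamma_0})$ time as a disjoint union of stored subsets.*

### B. Geometric tools

**Lemma 5.** *Let $q\le d'$ be constants and let $G$ be a $d'\times d$ standard Gaussian matrix. On a fixed subspace of dimension at most $q$, its smallest singular value is at most $s$ with probability $O(s^{d'-q+1})$. For fixed $\eta>0$, its largest singular value there exceeds $n^\eta$ with probability $n^{-\omega(1)}$.*

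*Proof:* We may assume that the restriction is a $d'\times q$ Gaussian matrix. In the first event some column is within $\sqrt q\,s$ of the span of the others. That distance is the length of a Gaussian vector of dimension $d'-q+1$. The second claim is the Gaussian tail bound. ■

**Lemma 6.** *From a finite set of vectors in $\mathbb R^D$, with $D$ constant, one can select at most $D$ in linear time so that every vector is a combination of them with coefficients of size at most $2^D$.*

*Proof:* Repeatedly select the vector farthest from the span of those already selected. In the Gram–Schmidt basis, the $i$-th coordinate of every vector is at most the $i$-th pivot in absolute value. Back substitution gives the bound. ■

We call the selected vectors a *spanner*.

### C. Importance sampling

**Lemma 7.** *Let $P'\subseteq P$ and $\omega:P\to\mathbb R_{\ge0}$. Suppose that $k(x,\cdot)\le\Lambda_1\omega$ on $P'$ and $\omega\le\Lambda_2k(x,\cdot)$ on $P$. Then $O(\Lambda_1\Lambda_2/\epsilon^2)$ samples drawn proportionally to $\omega$ estimate $\sum_{P'}k(x,y)$ to within $\epsilon\sum_Pk(x,y)$, with probability at least $0.99$.*

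*Proof:* Let $\Omega=\sum_P\omega$. The estimator $\mathbf 1[y\in P']\,\Omega\,k(x,y)/\omega(y)$ is unbiased. Its second moment is $\Omega\sum_{P'}k^2/\omega\le\Lambda_1\Lambda_2(\sum_Pk)^2$. Apply Chebyshev's inequality. ■

## III. Lower Bounds

Both reductions produce an instance in which the pairs being sought have $|p|\le\sigma$, and all others have $|p|\ge H\sigma$. Here $H$ is any prescribed power of $n$. The density is $\Omega(1/n)$ at a query that belongs to a sought pair, and $O(H^{-t})$ at any other query. For large enough $H$, an $n^C$-approximation distinguishes these cases.

If $f$ has rational coefficients and the domains are unconstrained, the instances can be rounded to $O(\log n)$ bits. The reductions then also apply on the word RAM.

### A. Non-smooth polynomials

**Theorem 8.** *If $p$ is not smooth, OV in dimension $m=\lceil\log^2n\rceil$ reduces to such an instance with $d=O(m)$.*

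*Proof:* Any triple $(x,y,W)$ can be realized in dimension $4r$, keeping the inner products of the components in $W$ and in $W^\perp$. Thus for every $L$ we can choose, semialgebraically in $L$, a triple with $|p(x,y)|>L|p_W(x,y)|$. The norms of $x,y$ and the number $1/|p(x,y)|$ are $L^{O(1)}$. Write $\Pi=\Pi_W$ and $\Pi^\perp=I-\Pi$, and let

$$g(s):=f(x^\top x,\;x^\top\Pi y+s\,x^\top\Pi^\perp y,\;y^\top y).$$

Then $|g(0)|<|g(1)|/L$. For unit vectors $z,z'$, the points $\Pi x\oplus(z\otimes\Pi^\perp x)$ and $\Pi y\oplus(z'\otimes\Pi^\perp y)$ have the same Gram matrices as $x$ and $y$. On them $p$ equals $g(\langle z,z'\rangle)$.

Let $\nu=1/(4em^2)$. Choose $\vartheta\in(0,1]$ so that every $\vartheta j/m$ with $1\le j\le m$ is at distance at least $\nu$ from all complex roots of $g$. This is possible because the excluded values have measure at most $2em^2\nu=1/2$. Factoring $g$ gives

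$$|g(\vartheta j/m)|\ge(\nu/2)^e|g(1)|.$$

Multiply the Boolean vectors by $\sqrt{\vartheta/m}$, and complete them to unit vectors with one private coordinate for each side. Orthogonal pairs have $|p|\le\sigma:=|g(1)|/L$. All other pairs have $|p|\ge(\nu/2)^eL\sigma$. Take $L$ to be a large power of $n$. ■

### B. Degenerate polynomials

**Theorem 9.** *If $p$ is degenerate, Hopcroft's problem with integer inputs of size at most $N=n^{O(1)}$ reduces to such an instance with $d=O(1)$.*

*Proof:* Handle vertical lines by sorting. Write the others as $v=au+b$, so that $|v-au-b|$ is either zero or at least $1/N$. Divide $a,u$ by $N$ and $b,v$ by $N^2$. All parameters now lie in $[-1,1]$, and nonzero residuals are at least $N^{-3}$. Apply Definition 2 with $\tau=N^{-3m}/(H+1)$, and set $\sigma=\tau/|\lambda_\tau|$. ■

### C. The examples

**Proposition 10.** *Suppose that for some constant $C$, in all dimensions,*

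$$|p(x,y)|\le C\max\{|p(x,y')|,|p(x',y')|,|p(x',y)|\}.$$

*Then $p$ is in Class I.*

*Proof:* Given $W$, obtain $x'$ and $y'$ by rotating the parts of $x$ and $y$ outside $W$ into two separate sets of fresh dimensions. All three terms on the right equal $|p_W(x,y)|$, so $p$ is smooth. If $p$ were degenerate, the lines $(a,b)=(0,0),(1,0)$ and the points $(u,v)=(1,1),(0,0)$ would give $1-\tau\le C\tau$ for all $\tau$. ■

This covers every symmetric $p$ for which some positive power of $|p|$ obeys the triangle inequality. The first three rows of Table I are of this kind. For the second, see [21, Prop. 5.1.2].

In the fourth row, represent $B$ by $U=B(I+B^\top B)^{-1/2}$. Then

$$p=\|x-c\|^2-\|U^\top(x-c)\|^2=\min_s\big(\|x-c-Bs\|^2+\|s\|^2\big).$$

The first expression is a polynomial. The second is smooth with $L=2$, since each term in the minimum is. In the plane, take $x=(u,\nu v)$, $c=(0,\nu b)$ and $B=M(1,\nu a)^\top$. As $M\to\infty$ and then $\nu\to0$, the ratio $p/\nu^2$ tends uniformly to $(v-au-b)^2$. So $p$ is degenerate.

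In the last row, take $W=\{0\}$, $c=0$, $\|x\|=1$ and $B=Mx$. Then $p=1+M^2$ and $p_W=1$, so $p$ is not smooth.

## IV. Sublinear Queries via Proxy Subspaces

Our goal in this section is to replace $p$ by $p_W$ on all but a few data points.

**Theorem 11.** *If $p$ is smooth, the data structure stated for Class II in Theorem 3 exists.*

### A. Proxy subspaces

Write every point as $x=E_x\xi_x$, with $E_x$ a frame and $\xi_x\in\mathbb R^{r\times r}$. Let $[x]$ be the column space of $E_x$.

We first separate queries from data. Using semicolons to stack blocks, replace the query frames and the data frames by

$$(\sqrt{1-\epsilon_0}\,E_x;\ \sqrt{\epsilon_0}\,I;\ 0)\quad\text{and}\quad(\sqrt{1-\epsilon_0}\,E_y;\ 0;\ \sqrt{\epsilon_0}\,I).$$

This preserves $x^\top x$ and $y^\top y$, and multiplies $x^\top y$ by $1-\epsilon_0$. For a suitable $\epsilon_0=n^{-O(1)}$ it changes $p$ by at most $\sigma/2$. Hence (2) remains true, with $k$ evaluated on the original points. We use the modified points in Sections IV and V.

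For a fixed query $x$, define the ellipsoids

$$\mathcal E_y:=\{u\in\mathbb R^r:\operatorname{dist}(E_xu,[y])\le1\}.$$

Each contains the unit ball and has radius at most $\epsilon_0^{-1/2}$. For $\Lambda\ge1$, call $W$ a *$\Lambda$-proxy* for $y$ if

$$\operatorname{dist}(v,W)\le\Lambda\operatorname{dist}(v,[y])\quad\text{for all }v\in[x].$$

**Lemma 12.** *If $p$ is smooth and $W$ is a $\Lambda$-proxy for $y$, then $|p_W(x,y)|=O(\Lambda^{2e})\,|p(x,y)|$.*

*Proof:* Put $C=E_x^\top E_y$ and $F(K)=f(x^\top x,\xi_x^\top K\xi_y,y^\top y)$. Then $p=F(C)$ and $p_W=F(C+\Delta)$, where $\Delta=-E_x^\top(I-\Pi_W)E_y$.

Take a singular value decomposition $C=U\Gamma V^\top$, and let $\Sigma=(I-\Gamma)^{1/2}$. For a contraction $Z$, consider the frames

$$(\Gamma^{1/2};\ \Sigma;\ 0)\,U^\top,\qquad(\Gamma^{1/2};\ Z\Sigma;\ (I-Z^\top Z)^{1/2}\Sigma)\,V^\top.$$

Their product is $C+U\Sigma Z\Sigma V^\top$, and their first blocks contribute $C$. Applying smoothness to the subspace of the first block gives

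$$|F(C+U\Sigma Z\Sigma V^\top)|\le L|F(C)|.\tag{3}$$

Let $v'\in[y]$, and let $v$ be its projection to $[x]$. Then

$$\operatorname{dist}(v',W)\le\|v'-v\|+\Lambda\operatorname{dist}(v,[y])\le(1+\Lambda)\operatorname{dist}(v',[x]).$$

Also $\operatorname{dist}(E_xu,[y])^2=u^\top(I-CC^\top)u\le2\|\Sigma U^\top u\|^2$, and symmetrically for $E_yu'$. Therefore

$$|u^\top\Delta u'|\le\operatorname{dist}(E_xu,W)\operatorname{dist}(E_yu',W)\le4\Lambda^2\|\Sigma U^\top u\|\,\|\Sigma V^\top u'\|.$$

So $\Delta=4\Lambda^2\,U\Sigma Z\Sigma V^\top$ for a contraction $Z$. By (3), the polynomial $s\mapsto F(C+s\Delta)$ is bounded by $L|F(C)|$ for $|s|\le1/(4\Lambda^2)$. Its degree is at most $e$, and Lagrange interpolation bounds its value at $s=1$ as claimed. ■

### B. Data structure and querying algorithm

Let $\eta>0$ be a small constant. Sample $m=\lceil n^\eta\rceil$ points of $P$ independently. For each set $T$ of at most $r$ samples, let $W_T=\sum_{y\in T}[y]$. Apply Proposition 4 to $P$, representing $y$ by $y^\top y$ and the coordinates of $\Pi_{W_T}y$. Also draw a $2r\times d$ Gaussian matrix $G$, and apply Proposition 4 to the matrices $GE_y$.

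A query $x$ is answered as follows.

1. Choose $u_1,\dots,u_r$ from the union of the sampled ellipsoids so as to maximize $|\det U|$, where $U=(u_1,\dots,u_r)$. Let $T$ contain one sample responsible for each $u_i$, and put $W=W_T$.
2. List the set $P_x$ of those $y$ for which
$$\tilde s(y):=\min_{\|z\|=1}\operatorname{dist}(GE_xUz,\,G[y])\le n^{-\eta}.$$
Sum the kernel exactly over $P_x$.
3. Let $\omega(y)$ be $(1+|p_W(x,y)|/\sigma)^{-t}$ rounded down to a power of two. Its $O(\log n)$ level sets are semialgebraic ranges. Retrieve them, and estimate the sum over $P\setminus P_x$ by Lemma 7.

### C. Proof of Theorem 11

Define $s(y)$ like $\tilde s(y)$, but without $G$.

Among $m+1$ independent samples, at most $r$ have the property that deleting one of them lowers the maximal determinant. By symmetry, a uniformly random $y\in P$ raises the maximum over the first $m$ samples with probability at most $r/(m+1)$. If it does not, Cramer's rule gives $\mathcal E_y\subseteq U[-1,1]^r$, and so $s(y)\ge r^{-1/2}$. Lemma 5 then puts $y$ in $P_x$ with probability $O(n^{-\eta})$. Hence $\mathbb E|P_x|=O(n^{1-\eta})$.

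With probability $1-o(1)$, we have $\tilde s(y)\le n^\eta s(y)$ for all $y$. Then $s(y)\ge n^{-2\eta}$ outside $P_x$. Each $E_xu_i$ is within distance $1$ of $W$, so $\operatorname{dist}(E_xUz,W)\le\sqrt r\|z\|$. It follows that $W$ is a $\sqrt r\,n^{2\eta}$-proxy for every $y\notin P_x$.

Lemma 12 gives $k=O(n^{4et\eta})\,\omega$ outside $P_x$. Smoothness gives $\omega=O(k)$ everywhere. Thus $O(n^{4et\eta}/\epsilon^2)$ samples suffice.

Preprocessing takes $O(dn^{1+r\eta}\log n)$ time. The expected query time is

$$O\big(dn^{r\eta}+dn^{1-\eta}+n^{1-\gamma_0}\log n+dn^{4et\eta}\epsilon^{-2}\log n\big).$$

The constant $\gamma_0$ does not depend on $\eta$, so a small enough $\eta$ proves the theorem. ■

## V. Recursive Hashing for Non-Degenerate Polynomials

We now build a hierarchy of subsets of $P$ on which $|p(x,\cdot)|$ becomes polynomially smaller from level to level.

**Theorem 13.** *If $p$ is smooth and not degenerate, the data structure stated for Class I in Theorem 3 exists.*

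### A. Profiles and gauges

Let $W$ have dimension at most $r^2$. Describe a point $x$ by the coordinates $\alpha\in\mathbb R^{r^2\times r}$ of $\Pi_Wx$ in an orthonormal basis, padded with zeros, together with a factorization $(I-\Pi_W)x=R_x\beta$. Here $R_x$ is a frame in $W^\perp$. We call $\mathbf x=(\alpha,\beta)$ the *profile* of $x$.

If $\mathbf y=(\alpha',\beta')$, then $x^\top y=\alpha^\top\alpha'+\beta^\top R_x^\top R_y\beta'$. So there is a fixed polynomial $\hat p$ such that, for every $V\subseteq W^\perp$,

$$p(x,y)=\hat p(\mathbf x,\mathbf y,R_x^\top R_y),\qquad p_{W+V}(x,y)=\hat p(\mathbf x,\mathbf y,R_x^\top\Pi_VR_y).\tag{4}$$

Put $d_0=3r+1$. For a frame $R$ in $\mathbb R^{d_0}$, let $\mathbf x[R]=(\alpha;R\beta)$. This is a point in the constant dimension $r^2+d_0$. Let $R_0$ be the standard frame.

In this dimension we linearize $p$. Let $\phi(x)=(1,\operatorname{vec}x)^{\otimes e}\in\mathbb R^D$, and let $\psi(y)$ be the symmetric tensor with $p(x,y)=\langle\phi(x),\psi(y)\rangle$ identically. The group $SO(d_0)$ acts on the last $d_0$ rows. This induces an orthogonal representation $\rho$ on $\mathbb R^D$, given by polynomials with rational coefficients. Both $\phi$ and $\psi$ commute with the action.

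A *gauge* is a triple $\theta=(A,\mu,\Phi)$, where $\mu,\Phi>0$ and $A$ is a symmetric matrix that commutes with $\rho$. Writing $A^+$ for the pseudoinverse, set

$$\phi_\theta(\mathbf x,R)=A\phi(\mathbf x[R])/\mu,\qquad\psi_\theta(\mathbf y,R)=A^+\psi(\mathbf y[R]).$$

A query profile *fits* $\theta$ if $\|\mathbf x\|\le\Phi$ and $\|\phi_\theta\|\le1$. A data profile fits $\theta$ if $\|\mathbf y\|\le\Phi$, $\psi(\mathbf y[R])\in\operatorname{im}A$ and $\|\psi_\theta\|\le1$. These conditions do not depend on $R$. For fitting profiles,

$$\langle\phi_\theta(\mathbf x,R),\psi_\theta(\mathbf y,R')\rangle=\hat p(\mathbf x,\mathbf y,R^\top R')/\mu.\tag{5}$$

In particular, $K\mapsto\hat p(\mathbf x,\mathbf y,K)/\mu$ is bounded by $1$ on contractions. It has bounded degree, so it is $O(1)$-Lipschitz there.

**Lemma 14 (Covering Lemma).** *Suppose that $p$ is not degenerate. There are $c,\delta_0\in(0,1)$ and a finite list of quadruples $(S_i,T_i,N_i,N_i')$ of semialgebraic maps, whose values are projections, with the following property. Let $\mathbf x,\mathbf y$ fit a gauge $\theta$, let $R,R'$ be frames in $\mathbb R^{d_0}$, and put $K=R^\top R'$. If $0<\delta\le\delta_0$ and $|\hat p(\mathbf x,\mathbf y,K)|\le\delta\mu$, then both statements below hold for some $i$.*

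*(a) The projections $S=S_i(\theta,\delta,\mathbf x,R)$ and $T=T_i(\theta,\delta,\mathbf y,R')$ of $\mathbb R^D$ satisfy*

$$\|S\phi_\theta(\mathbf x,R)\|,\ \ \|(I-T)\psi_\theta(\mathbf y,R')\|,\ \ \|S-T\|\ \le\ \delta^c.$$

*(b) The projections $N=N_i(\theta,\delta,\mathbf x)$ and $N'=N'_i(\theta,\delta,\mathbf y)$ of $\mathbb R^r$ satisfy*

$$\|RNR^\top-R'N'R'^\top\|\le\delta^c,\qquad|\hat p(\mathbf x,\mathbf y,NK)|\le\delta^c\mu.$$

The proof is in Section VI. Part (b) depends on the frames only through $K$, so it holds for frames *in every dimension*. Its meaning is that each point can name, from its profile alone, the directions that it must share with the other.

### B. Choosing the subspace

For $B\subseteq P$ and a subspace $W$, let $B_W\subseteq B$ index a spanner of the vectors $\psi(\mathbf y[R_0])$, $y\in B$. Since $p_W(x,y)$ is a linear function of this vector,

$$\max_{B}|p_W(x,y)|=O\Big(\max_{B_W}|p_W(x,y)|\Big).\tag{6}$$

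**Lemma 15.** *Let $p$ be smooth and fix $\eta>0$. For nonempty $B\subseteq P$, one can compute in $O(d|B|)$ time a family $\mathcal W$ of $O(1)$ subspaces, each of dimension at most $r^2$, such that every query $x$ has some $W\in\mathcal W$ with*

$$\max_B|p_W(x,y)|\le n^\eta\max_B|p(x,y)|.$$

*Proof:* Let $C_0$ consist of one point of $B$. Obtain $C_{j+1}$ from $C_j$ by adding $B_{W_T}$ for every $T\subseteq C_j$ with $|T|\le r$, where $W_T=\sum_{y\in T}[y]$. For a large constant $J$, let $\mathcal W$ consist of the spaces $W_T$ with $T\subseteq C_J$ and $|T|\le r$.

Fix $x$. Let $v_j$ be the largest absolute determinant of $r$ vectors from $\bigcup_{y\in C_j}\mathcal E_y$. Then $1\le v_j\le n^{O(1)}$. So some $j<J$ has $v_{j+1}\le\Lambda v_j$, where $\Lambda=n^{\eta/(4e)}$.

Let $u_1,\dots,u_r$ attain $v_j$, and let $T\subseteq C_j$ contain one point responsible for each. For $y\in C_{j+1}$, Cramer's rule writes every $u\in\mathcal E_y$ as a combination of the $u_i$ with coefficients of size at most $\Lambda$. Hence $W_T$ is an $r\Lambda$-proxy for every $y\in B_{W_T}$. Lemma 12 and (6) finish the proof. ■

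### C. One level of hashing

Fix $\kappa>0$, and put $\delta=n^{-\kappa}$ and $\eta=c^2\kappa/16$.

**Lemma 16.** *Let $p$ be smooth and not degenerate. Given nonempty $B\subseteq P$ and $\mu>0$, one can build in $O(d|B|\log n)$ time a family of subsets of $B$, with each point in $O(1)$ of them. A query $x$ selects $O(1)$ of these subsets in $O(d\log n)$ time, and:*

1. *Every selected point satisfies $|p(x,y)|\le\delta^{c^2/4}\mu$.*
2. *If $\max_B|p(x,y)|\le\mu$, then with probability $1-O(n^{-3})$ every $y\in B$ with $|p(x,y)|\le\delta\mu$ is selected.*

*Proof:* We carry out three steps for every $W$ from Lemma 15 and every two indices $i,i'$ from Lemma 14. The query tries all of these choices.

*Step 1: the gauge.* Write $\psi_y=\psi(\mathbf y[R_0])$, and define

$$A=C_1\Big(\sum_{y\in B_W}\int_{SO(d_0)}\rho(h)\psi_y\psi_y^\top\rho(h)^\top\,dh\Big)^{1/2}.$$

The integral is a fixed linear map of $\psi_y\psi_y^\top$, and $A$ commutes with $\rho$. On polynomials of bounded degree on $SO(d_0)$, the supremum and $L^2$ norms are equivalent. So for a large constant $C_1$, the spanner property gives $|\langle z,\psi_y\rangle|\le\|Az\|$ for all $z$ and all $y\in B$. This means that $\psi_y\in\operatorname{im}A$ and $\|A^+\psi_y\|\le1$.

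Smoothness gives $|\hat p(\mathbf x,\mathbf y,K)|\le L|\hat p(\mathbf x,\mathbf y,0)|$ for all contractions $K$. Hence $\|A\phi(\mathbf x[R_0])\|\le C_2\max_B|p_W(x,y)|$ for a constant $C_2$. Put $\mu'=C_2n^\eta\mu$ and $\theta=(A,\mu',\Phi)$. All points of $B$ fit $\theta$. The query continues only if it fits as well.

*Step 2: shared directions.* For $y\in B$, let $\Pi_y=R_yN_i'(\theta,\delta,\mathbf y)R_y^\top$. Define $\Pi_x$ from $N_i$ in the same way. Draw a fresh Gaussian matrix $G$ with $2r+\lceil5/\eta\rceil$ rows. Group the points by the cell containing $G\Pi_yG^\top$ in a grid of mesh $n^{2\eta}\delta^c$. The query visits the cell of $G\Pi_xG^\top$ and all adjacent cells. In each group choose a point $y_0$, and let $V=\operatorname{im}\Pi_{y_0}$.

*Step 3: labels.* Within a group, write $\Pi_V=J^\top J$ with $J\in\mathbb R^{r\times d}$. Define frames in $\mathbb R^{d_0}$ by

$$R_x^*=\big(JR_x;\ (I-R_x^\top\Pi_VR_x)^{1/2};\ 0;\ 0\big),\qquad R_y^*=\big(JR_y;\ 0;\ (I-R_y^\top\Pi_VR_y)^{1/2};\ 0\big).$$

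Their product is $R_x^\top\Pi_VR_y$. Let $\delta'=\delta^{c/2}$ and $\nu=\delta'^{\,c}$.

Each $y$ computes $T=T_{i'}(\theta,\delta',\mathbf y,R_y^*)$. If $\|(I-T)\psi_\theta(\mathbf y,R_y^*)\|\le\nu$, it is placed in the bucket of $T$ in a grid of mesh $\nu$. These buckets are the stored subsets.

The query computes $S=S_{i'}(\theta,\delta',\mathbf x,R_x^*)$. If $\|S\phi_\theta(\mathbf x,R_x^*)\|\le\nu$, it selects the bucket of $S$ and all adjacent buckets.

All grids have constant dimension, and projections of $\mathbb R^d$ are kept in factored form. This gives the time bounds.

*Proof of 1.* A selected point has $\|S-T\|=O(\nu)$. Therefore $|\langle\phi_\theta,\psi_\theta\rangle|\le\|T\phi_\theta\|+\nu=O(\nu)$. By (4), (5) and smoothness,

$$|p(x,y)|\le L|p_{W+V}(x,y)|=O(\delta^{c^2/2}n^\eta\mu)\le\delta^{c^2/4}\mu.$$

*Proof of 2.* Take the $W$ that Lemma 15 provides for $x$. Then $\mathbf x$ fits $\theta$. By Lemma 5, with probability $1-O(n^{-3})$ the singular values of $G$ lie in $[n^{-\eta},n^\eta]$ on the sum of any two of the spaces $\operatorname{im}\Pi_x$ and $\operatorname{im}\Pi_y$, $y\in B$. Assume that this holds.

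Let $|p(x,y)|\le\delta\mu\le\delta\mu'$, and choose $i$ by Lemma 14(b). Then $\|\Pi_x-\Pi_y\|\le\delta^c$, so the query visits the group of $y$. Since $y$ and $y_0$ share a cell, $\|\Pi_x-\Pi_V\|=O(n^{4\eta}\delta^c)$. Moreover $R_x^\top\Pi_xR_y=NK$. The Lipschitz bound following (5) now gives

$$|\hat p(\mathbf x,\mathbf y,R_x^\top\Pi_VR_y)|=O(n^{4\eta}\delta^c)\,\mu'\le\delta'\mu'.$$

Lemma 14(a), applied to $R_x^*$, $R_y^*$ and $\delta'$, provides an index $i'$ for which $y$ is selected. ■

### D. Proof of Theorem 13

Let $\mu_0=n^{O(1)}$ bound $|p|$, and fix a threshold $\lambda\ge\sigma$. Start from $B=P$ and $\mu=\mu_0$. While $\delta\mu\ge\lambda$, apply Lemma 16 and recurse on every stored subset, with $\mu$ replaced by $\delta^{c^2/4}\mu$.

The depth is constant, so the construction takes $O(dn\log n)$ time and a query reaches $O(1)$ leaves. Part 1 of the lemma supplies the hypothesis of part 2 at the next level. Thus the reached leaves contain only points with $|p|\le n^\kappa\lambda$. With probability $1-O(n^{-3})$ they contain every point with $|p|\le\lambda$.

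Build this structure for $\lambda_j=2^j\sigma$, $j=0,1,\dots$, until $\lambda_j\ge\mu_0$. There are $O(\log n)$ thresholds. For a query, define

$$\omega(y)=\sum_j2^{-jt}\cdot\#\{\text{reached leaves for }\lambda_j\text{ that contain }y\}.$$

The first threshold with $\lambda_j\ge|p(x,y)|$ shows that $k=O(\omega)$. Only thresholds with $\lambda_j\ge n^{-\kappa}|p(x,y)|$ contribute, so $\omega=O(n^{\kappa t})\,k$.

We can sample proportionally to $\omega$, and evaluate $\omega$, in $O(\log^2n)$ time. By Lemma 7 the query time is $O(dn^{\kappa t}\epsilon^{-2}\log^2n)$. Rescaling $\kappa$ completes the proof. ■

Theorems 8, 9, 11 and 13 together give Theorem 3.

## VI. Proof of the Covering Lemma

We pass to a limit in which "polynomially small in $\delta$" becomes "zero". We first treat the exact problem that arises in this limit.

### A. Exact orthogonality

Let $\mathsf F$ be a real closed field, and let $\mathcal G,\mathcal H\subseteq\mathsf F^D$ be semialgebraic. We use the same letters for the sets that their sign conditions define over ordered extensions of $\mathsf F$.

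**Definition 17.** *A $(j,m,\tau)$-pattern consists of polynomial maps $q,q':\mathsf F^2\to\mathsf F^D$ of degree at most $j$, a scalar $\lambda$ and a radius $\varrho>0$, such that for all $a,b,u,v\in[-1,1]$:*

- *(P1) $\mathcal G$ has a point within $\varrho$ of $q(a,b)$, and $\mathcal H$ has a point within $\varrho$ of $q'(u,v)$.*
- *(P2) All $z$ within $2\varrho$ of $q(a,b)$ and $z'$ within $2\varrho$ of $q'(u,v)$ satisfy $|\lambda\langle z,z'\rangle-(v-au-b)^m|\le\tau$.*

*The pair $(\mathcal G,\mathcal H)$ is flat if there are no $j,m\ge1$ for which it has a pattern for every rational $\tau>0$.*

A subspace is *defined over* a subfield if its reduced row echelon basis has entries in that subfield. We use two facts about derivations of a finitely generated extension $\mathsf L$ of $\mathsf F$.

- (D1) A derivation that maps a subspace of $\mathsf L^D$ into itself kills its reduced echelon basis. Indeed, the derivative of a basis vector lies in the subspace and vanishes at every pivot.
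- (D2) An element is algebraic over an intermediate field if and only if every derivation that kills the field kills the element.

**Lemma 18.** *Let $(\mathcal G,\mathcal H)$ be flat, and let $\mathsf L$ be a finitely generated ordered extension of $\mathsf F$. Let $z\in\mathcal G$ and $z'\in\mathcal H$ be orthogonal vectors in $\mathsf L^D$. Let $\mathsf L_0$ be the field of elements of $\mathsf L$ that are algebraic over both $\mathsf F(z)$ and $\mathsf F(z')$. Then some subspace $U$ defined over $\mathsf L_0$ contains $z'$ and is orthogonal to $z$.*

*Proof:* Choose bases of the derivations of $\mathsf L$ over $\mathsf F(z)$ and over $\mathsf F(z')$. Call their elements *left letters* and *right letters*, respectively. A word $w$ acts on vectors entrywise, by composition. Put $\chi(w)=\langle z,wz'\rangle$.

If $\chi$ vanishes on all words, let $U$ be the span of the vectors $wz'$. Every letter maps $U$ into itself, so (D1) and (D2) prove the lemma. Otherwise, let $j\ge1$ be the length of a shortest word with $\chi(w)\ne0$. We construct patterns, contradicting flatness.

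*1) Integration by parts.* Work in the free associative algebra on the letters, modulo words longer than $j$, and extend $\chi$ linearly. Let $w^*$ be the reversal of $w$ multiplied by $(-1)^{|w|}$. We claim that

$$\langle w_1z,w_2z'\rangle=\chi(w_1^*w_2)\quad\text{whenever }|w_1|+|w_2|\le j.\tag{7}$$

This follows by induction on $|w_1|$ from

$$\langle Zwz,w_2z'\rangle=Z\langle wz,w_2z'\rangle-\langle wz,Zw_2z'\rangle,$$

where the first term on the right is zero by the minimality of $j$. In particular, $\chi$ vanishes on words that begin with a left letter. It also vanishes on words that end with a right letter.

*2) A central commutator.* Let $I_\ell$ be the two-sided ideal generated by the brackets $[Z_1,[Z_2,\dots,Z_\ell]\cdots]$ of $\ell$ letters. If $\chi(I_2)=0$, then $\chi$ does not depend on the order of the letters. We could then move a left letter to the front or a right letter to the end, and conclude that $\chi=0$. Hence the largest $\ell$ with $\chi(I_\ell)\ne0$ is at least $2$.

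Modulo $I_{\ell+1}$, brackets of length $\ell$ are central. So there are a letter $Z$, a bracket $Y$ of length $\ell-1$, and a word $w=Z_1\cdots Z_s$ such that $C=[Z,Y]$ satisfies $\chi(Cw)\ne0$.

We may assume that $Z$ is a left letter. Otherwise exchange $z$ and $z'$. By (7) this replaces $\chi(w)$ by $\chi(w^*)$, and $*$ preserves every $I_\ell$. Patterns are symmetric in the two sides by the remark after Definition 2.

For $g_0=e^{\gamma_1Z_1}\cdots e^{\gamma_sZ_s}$, the coefficient of $\gamma_1\cdots\gamma_s$ in $\chi(Cg_0)$ is $\chi(Cw)$. We can therefore fix integers $\gamma_i$ with $\chi(Cg_0)\ne0$. Then $\chi(e^{\zeta C}g_0)$ is a polynomial in $\zeta$ of some degree $m\ge1$. Let $\chi_m$ be its leading coefficient.

*3) Points and lines.* Introduce indeterminates $a,b,u,v,Q$, killed by all letters, and put

$$g_1=e^{-aQ^{-j}Y}e^{QbC},\qquad g_2=e^{uQ^{j+1}Z}e^{QvC}g_0.$$

A bracket changes sign under $*$, so $g_1^*=g_1^{-1}$. Since $[Z,Y]=C$ is central modulo $I_{\ell+1}$,

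$$g_1^*g_2\equiv e^{uQ^{j+1}Z}\,e^{aQ^{-j}Y}\,e^{Q(v-au-b)C}\,g_0\pmod{I_{\ell+1}}.$$

The first factor does not affect $\chi$, because $Z$ is a left letter. The third factor has degree at most $j$ in $Q$. Thus terms with a positive power of $aQ^{-j}$ contain no positive power of $Q$. It follows that for some $M\in\mathsf L$,

$$\Big|\frac{\chi(g_1^*g_2)}{\chi_mQ^m}-(v-au-b)^m\Big|\le\frac MQ\tag{8}$$

for all values $Q\ge1$ and $a,b,u,v\in[-1,1]$ in any ordered extension of $\mathsf L$.

*4) Realizing the pattern.* Introduce another indeterminate $\hbar$, killed by all letters, and multiply every letter by $\hbar$. The exponential of a derivation is a ring homomorphism. So the untruncated $g_1,g_2$ are homomorphisms

$$\mathsf L\to\mathsf L[a,b,u,v,Q^{\pm1}][[\hbar]]$$

that fix $\mathsf F$ and equal the identity modulo $\hbar$. By (7),

$$\langle g_1z,g_2z'\rangle=\hbar^j\chi(g_1^*g_2)+O(\hbar^{j+1}).\tag{9}$$

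Let $\Omega$ be the real closed field of Puiseux series in $\hbar$ over the real closure of $\mathsf L$, with $\hbar$ positive and infinitesimal. Given $\tau$, substitute a value $Q\in\mathsf L$ with $Q\ge1$ and $M/Q\le\tau/2$. Then substitute any $a,b,u,v\in\Omega$ of absolute value at most $1$.

The resulting maps $\mathsf L\to\Omega$ preserve leading terms, and hence signs. So $g_1z\in\mathcal G$ and $g_2z'\in\mathcal H$. Let $q(a,b)$ and $q'(u,v)$ be the formal series $g_1z$ and $g_2z'$ truncated after $\hbar^j$. Put $\varrho=\hbar^{j+1/2}$ and $\lambda=1/(\chi_mQ^m\hbar^j)$. Then (P1) holds, and (P2) follows from (8) and (9).

So a $(j,m,\tau)$-pattern exists over $\Omega$. By transfer one exists over $\mathsf F$. The numbers $j,m$ do not depend on $\tau$, which contradicts flatness. ■

### B. Passing to the limit

Suppose that Lemma 14 is false. Then every finite list of quadruples fails, for every $c$, on some input with arbitrarily small $\delta$. By the compactness theorem of first-order logic, there are a real closed field $\mathsf R\supseteq\mathbb R$ and a tuple $(\theta,\delta,\mathbf x,\mathbf y,R,R')$ over $\mathsf R$ such that:

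- the tuple satisfies the hypotheses of the lemma, and $\delta$ is below every positive real number;
- no quadruple of real semialgebraic maps satisfies both (a) and (b) at this tuple, for any rational $c>0$.

We will construct such a quadruple. With $s$ ranging over positive integers, define

$$\mathcal O=\{\zeta\in\mathsf R:|\zeta|\le\delta^{-1/s}\text{ for all }s\},\qquad\mathfrak m=\{\zeta\in\mathsf R:|\zeta|\le\delta^{1/s}\text{ for some }s\}.$$

Then $\mathcal O$ is a convex subring with maximal ideal $\mathfrak m$. It suffices to put the norms in (a) and (b), and the number $\hat p(\mathbf x,\mathbf y,NK)/\mu$, in $\mathfrak m$.

In a convex subring of a real closed field, every maximal subfield is real closed and maps isomorphically onto the residue field [22]. Let $\mathsf K$ be the real closure of $\mathbb R(\theta,\delta)$ in $\mathsf R$. Choose a maximal subfield $\mathsf F$ of $\mathsf K\cap\mathcal O$, and a maximal subfield $\mathsf F'\supseteq\mathsf F$ of $\mathcal O$. Every $\zeta\in\mathcal O$ has a unique *residue* $\bar\zeta\in\mathsf F'$ with $\zeta-\bar\zeta\in\mathfrak m$. If $\zeta\in\mathsf K$, then $\bar\zeta\in\mathsf F$.

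**Lemma 19.** *(i) The intersection of a $\mathsf K$-semialgebraic subset of $\mathsf R^D$ with $\mathsf F'^D$ is $\mathsf F$-semialgebraic.*

*(ii) Let $z\in\mathcal O^D$, and let $\Pi$ be a projection over $\mathsf F'$ whose entries are algebraic over $\mathsf F(\bar z)$. Then some real semialgebraic map $S$, whose values are projections, satisfies $S(\theta,\delta,z)\equiv\Pi\pmod{\mathfrak m}$.*

*Proof:* (i) Let $h$ be a polynomial over $\mathsf K$. The $\mathsf F$-span of its coefficients has a basis $b_1,b_2,\dots$ with $b_{i+1}/b_i\in\mathfrak m$. To find one, start from any basis and let $b_1$ have the largest absolute value. Replace every other element $b$ by $b-\overline{(b/b_1)}\,b_1$, and repeat on these elements.

Write $h=\sum_ib_ih_i$ with each $h_i$ over $\mathsf F$. At a point of $\mathsf F'^D$, the sign of $h$ is that of the first nonzero term. So sign conditions on $h$ become sign conditions on the $h_i$.

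(ii) Let the coordinates $\bar z_I$ form a transcendence basis of $\mathsf F(\bar z)$ over $\mathsf F$. Then $\Pi=S_0(\bar z_I)$ for an $\mathsf F$-semialgebraic map $S_0$. The point $\bar z_I$ lies in no $\mathsf F$-semialgebraic set of lower dimension, so $S_0$ is continuous there.

Each instance of this continuity, with tolerances from $\mathsf F'$, transfers to $\mathsf R$. The elements of $\mathfrak m$ are exactly those smaller in absolute value than every positive element of $\mathsf F'$. Hence $S_0(z_I)\equiv\Pi$. The parameters of $S_0$ lie in $\mathsf K$, so they are real semialgebraic functions of $(\theta,\delta)$. Finally, we may assume from the start that $S_0$ is zero wherever its value would not be a projection. ■

Let $\bar\phi,\bar\psi$ be the residues of $\phi_\theta(\mathbf x,R)$ and $\psi_\theta(\mathbf y,R')$. By (5), $\langle\bar\phi,\bar\psi\rangle=0$. Choose $s$ so that both vectors are within $\delta^{1/s}$ of their residues.

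Let $X_\theta$ and $Y_\theta$ be the sets of all values of $\phi_\theta$ and $\psi_\theta$ on fitting profiles. Let $\mathcal G,\mathcal H\subseteq\mathsf F'^D$ consist of the points within $\delta^{1/s}$ of some point of $X_\theta$ and $Y_\theta$, respectively. By Lemma 19(i) these sets are $\mathsf F$-semialgebraic. They are invariant under $\rho$, and $\bar\phi\in\mathcal G$, $\bar\psi\in\mathcal H$.

**Lemma 20.** *The pair $(\mathcal G,\mathcal H)$ is flat.*

*Proof:* Otherwise there are $j,m$ with a pattern over $\mathsf F$ for every rational $\tau>0$. By transfer, (P1) holds over $\mathsf F'$ and (P2) holds over $\mathsf R$.

Let $a,b\in\mathsf R$ lie in $[-1,1]$. Then $q(a,b)\equiv q(\bar a,\bar b)$ modulo $\mathfrak m$. The latter point is within $\varrho$ of a point of $\mathcal G$, and $\varrho$ exceeds every element of $\mathfrak m$. So $X_\theta$ has a point within $2\varrho$ of $q(a,b)$. The same holds for $Y_\theta$ and $q'$.

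The existence of $\theta,q,q',\lambda,\varrho$ with these properties is a first-order statement. It therefore holds over $\mathbb R$, for every $\tau>0$. Choose these objects semialgebraically in $\tau$, and choose the profiles and frames semialgebraically in the remaining arguments. The profiles are bounded by the third component of the gauge. By (5) and (P2), $p$ is degenerate, contrary to our assumption. ■

### C. Proof of part (a)

Apply Lemma 18 to $\bar\phi,\bar\psi$ in the field $\mathsf F(\bar\phi,\bar\psi)$. Let $\Pi$ be the projection onto $U$. Then $\Pi\bar\phi=0$ and $\Pi\bar\psi=\bar\psi$. The entries of $\Pi$ are algebraic over both $\mathsf F(\bar\phi)$ and $\mathsf F(\bar\psi)$. Two applications of Lemma 19(ii) give maps with

$$S(\theta,\delta,\mathbf x,R)\equiv\Pi\equiv T(\theta,\delta,\mathbf y,R')\pmod{\mathfrak m}.$$

These maps satisfy (a).

### D. Proof of part (b)

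Let $\bar\phi_0,\bar\psi_0$ be the residues of $\phi_\theta(\mathbf x,R_0)$ and $\psi_\theta(\mathbf y,R_0)$. Choose rotations that take $R_0$ to $R$ and to $R'$, and let $h_1,h_2$ be their residues. Then $\bar R=h_1R_0$ and $\bar\phi=\rho(h_1)\bar\phi_0$, and likewise for $\bar R'$ and $\bar\psi$.

Write $\dot\rho$ for the derivative of $\rho$. For a subspace $V$, let $\mathfrak{so}(V^\perp)$ be the space of skew-symmetric matrices that vanish on $V$. We use the same notation for the span of a frame.

**Lemma 21.** *There is a linear space $\mathfrak t$ of skew-symmetric $d_0\times d_0$ matrices over $\mathsf F'$ such that:*

1. *$\mathfrak t$ contains $\mathfrak{so}(\bar R^\perp)$ and $\mathfrak{so}(\bar R'^\perp)$.*
2. *$\langle\bar\phi,\dot\rho(Y_1)\cdots\dot\rho(Y_\ell)\bar\psi\rangle=0$ for all $\ell\ge0$ and $Y_1,\dots,Y_\ell\in\mathfrak t$.*
3. *The space $h_1^{-1}\mathfrak th_1$ is defined over an algebraic extension of $\mathsf F(\bar\phi_0)$, and $h_2^{-1}\mathfrak th_2$ over one of $\mathsf F(\bar\psi_0)$.*

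*Proof:* Let $\mathsf M=\mathsf F(\bar\phi_0,\bar\psi_0,h_1,h_2)$. Let $g$ be a generic rotation, namely the Cayley transform of a skew-symmetric matrix of indeterminates. The field $\mathsf L=\mathsf M(g)$ is purely transcendental over $\mathsf M$, so the order extends to it.

Apply Lemma 18 to $z=\rho(g)\bar\phi$ and $z'=\rho(g)\bar\psi$, obtaining $\mathsf L_0$ and $U$.

The derivations of $\mathsf L$ over $\mathsf M$ are the maps $\partial_Z$ determined by $\partial_Zg=Zg$, where $Z$ is skew-symmetric over $\mathsf L$. They depend $\mathsf L$-linearly on $Z$, and

$$\partial_Zz=\dot\rho(Z)z,\qquad\partial_Zz'=\dot\rho(Z)z'.$$

When $Z$ is rational, $\partial_Z$ maps each of $\mathsf F(z)$ and $\mathsf F(z')$ into itself. It therefore preserves their algebraic closures in $\mathsf L$, and hence $\mathsf L_0$. Consequently

$$\mathfrak s:=\{Z:\partial_Z\text{ kills }\mathsf L_0\}$$

is cut out by linear equations with coefficients in $\mathsf L_0$. Put $\mathfrak t=g^{-1}\mathfrak sg$, for now as a space over $\mathsf L$.

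If $Y\bar R=0$, then $\dot\rho(Y)\bar\phi=0$, because rotations that fix the frame fix the point. So $\partial_{gYg^{-1}}$ kills $\mathsf F(z)$, and hence $\mathsf L_0$. The same argument applies to $\bar R'$. This proves 1.

Let $Z_1,\dots,Z_\ell\in\mathfrak s$ have entries in $\mathsf L_0$. Their derivations kill $\mathsf L_0$, so they preserve $U$, and

$$\dot\rho(Z_1)\cdots\dot\rho(Z_\ell)z'=\partial_{Z_\ell}\cdots\partial_{Z_1}z'\in U.$$

This vector is orthogonal to $z$. Such matrices span $\mathfrak s$, so multilinearity and conjugation by $g$ prove 2.

Next let $Y\in\mathfrak t$, and let $Z$ be rational. The commutator $[\partial_Z,\partial_{gYg^{-1}}]$ kills $\mathsf L_0$, and it maps $g$ to $g\,\partial_ZY$. Hence $\partial_ZY\in\mathfrak t$. By (D1) and (D2), $\mathfrak t$ is defined over $\mathsf M$, which is algebraically closed in $\mathsf L$. We may therefore regard $\mathfrak t$ as a space over $\mathsf F'\supseteq\mathsf M$.

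Finally, $h_1^{-1}\mathfrak th_1=(gh_1)^{-1}\mathfrak s(gh_1)$. The entries of its echelon basis lie in $\mathsf M$ and are algebraic over $\mathsf F(\bar\phi_0,gh_1)$. The Cayley coordinates of $gh_1$ are algebraically independent over $\mathsf M$. So these entries are algebraic over $\mathsf F(\bar\phi_0)$. The argument for $h_2$ is the same, which proves 3. ■

Let $\hat{\mathfrak t}$ be the Lie algebra generated by $\mathfrak t$. Consider the subspaces $V\subseteq\mathsf F'^{d_0}$ with $\dim V\le r$ and $\mathfrak{so}(V^\perp)\subseteq\hat{\mathfrak t}$.

This family is closed under intersection. Given $V_1,V_2$, choose a unit vector $w$ orthogonal to both. Then $\hat{\mathfrak t}$ contains $w\wedge u$ for every $u\in V_1^\perp+V_2^\perp$. These matrices generate $\mathfrak{so}((V_1\cap V_2)^\perp)$, because $[w\wedge u,w\wedge u']=-u\wedge u'$ for $u,u'\perp w$.

Let $V$ be the smallest member of the family. By Lemma 21(1), it lies in the spans of both $\bar R$ and $\bar R'$. Hence

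$$\bar N=\bar R^\top\Pi_V\bar R,\qquad\bar N'=\bar R'^\top\Pi_V\bar R'$$

are projections, and

$$\bar R\bar N\bar R^\top=\Pi_V=\bar R'\bar N'\bar R'^\top.\tag{10}$$

The construction of $V$ from $\mathfrak t$ is first-order and commutes with rotations. Since $\bar N=R_0^\top\Pi_{h_1^{-1}V}R_0$, Lemma 21(3) shows that $\bar N$ is algebraic over $\mathsf F(\bar\phi_0)$. Likewise $\bar N'$ is algebraic over $\mathsf F(\bar\psi_0)$. Lemma 19(ii) gives maps with

$$N(\theta,\delta,\mathbf x)\equiv\bar N,\qquad N'(\theta,\delta,\mathbf y)\equiv\bar N'\pmod{\mathfrak m}.$$

These maps do not use the frames. By (10) they satisfy the first inequality of (b).

For the second inequality, consider the smallest subspace that contains $\bar\psi$ and is invariant under $\dot\rho(\mathfrak{so}(V^\perp))$. By Lemma 21(2), it is orthogonal to $\bar\phi$. It is also invariant under all rotations that fix $V$ pointwise. This last fact holds over $\mathbb R$ by connectedness, and over $\mathsf F'$ by transfer.

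Since $d_0>2r$, one such rotation $h$ makes the part of $\bar R'$ outside $V$ orthogonal to $\bar R$. Then

$$\bar R^\top h\bar R'=\bar R^\top\Pi_V\bar R'=\bar N\bar K,\qquad\langle\bar\phi,\rho(h)\bar\psi\rangle=0.$$

By (5), $\hat p(\mathbf x,\mathbf y,R^\top hR')/\mu$ lies in $\mathfrak m$. The contractions $R^\top hR'$ and $NK$ have the same residue. The Lipschitz bound following (5) therefore puts $\hat p(\mathbf x,\mathbf y,NK)/\mu$ in $\mathfrak m$ as well.

The quadruple $(S,T,N,N')$ satisfies (a) and (b) at our tuple for some rational $c>0$. This contradicts the choice of the tuple and proves Lemma 14. ■
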